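# Optimal Error Bounds for Inner Approximations of Completely Positive Reformulations of Bounded Mixed Binary Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inner approximation of the completely positive cone yields an upper bound on the optimal value of a mixed binary quadratic program. We determine, up to absolute constant factors, the best worst-case error of a polyhedral inner approximation with $N\ge2$ generators that may depend on the constraints but not on the objective function. The feasible region is assumed to be nonempty and bounded, with $n$ nonnegative variables and $m<n$ independent equality constraints, and the error is measured relative to the range of the objective function. With $d=n-m$, the optimal error is of order $\min\{1,(m/\log N)\log(ed/\log N)\}$ if $\log N\le d$, and of order $(m/n)N^{-2/d}$ otherwise. Rank one generators attain this bound on every such region, regardless of the constraint data. On a product of simplices, no choice of generators does better. Using a recent theorem of Pelleriti and Pokutta, we extend this lower bound to all semidefinite representable inner approximations of size $N\le e^{c_1d}$, where $c_1>0$ is an absolute constant.

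**Key words:** Completely positive cone, mixed binary quadratic programs, inner approximations, error bounds, semidefinite lifts.

**AMS Subject Classifications:** 90C20, 90C22, 90C26, 52A27.

## 1 Introduction

Let
$$\mathcal{CP}^n:=\operatorname{conv}\{uu^T:u\in\mathbb R^n_+\}$$
be the cone of completely positive matrices. By a theorem of Burer [6], a quadratic program in $n$ nonnegative variables, some of them binary, is equivalent to a linear optimization problem over an affine slice of $\mathcal{CP}^{n+1}$. Replacing this intractable cone by a smaller cone $\mathcal I$ gives an upper bound on the optimal value. Polyhedral, second-order cone and semidefinite choices of $\mathcal I$ appear in [4, 23], [12] and [15], respectively.

Yıldırım [24] characterized the feasibility and the optimal value of these inner approximations. He bounded their error by a data-dependent Lipschitz constant times a covering radius [24, Propositions 3.3, 4.1 and 4.3]. On a $d$-dimensional feasible region, such a bound cannot decay faster than $N^{-1/d}$, where $N$ is the number of generators of $\mathcal I$. He also asked for problem-specific inner approximations with provably good guarantees.

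In this paper, we answer this question, in the worst-case sense, for nonempty bounded feasible regions. Suppose that there are $m$ independent equality constraints, $1\le m<n$, and put $d:=n-m$. For $N\geq 2$, define
$$
\varphi(n,m,N):=\begin{cases}\min\left\{1,\ \dfrac{m}{\log N}\,\log\dfrac{ed}{\log N}\right\}, & \log N\le d,\\[3mm] \dfrac mn\,N^{-2/d}, & \log N>d.\end{cases}\tag{1}
$$
We first give a sharp second-order error bound for an arbitrary inner approximation (see Proposition 3.1). Our main result, Theorem 3.1, then makes three assertions, all with absolute constants.

First, every such region has an inner approximation with at most $N$ rank one generators whose error is $O(\varphi)$ times the range of the objective function, for all objective functions simultaneously. Second, on a product of simplices, every polyhedral inner approximation with $N$ generators has relative error $\Omega(\varphi)$. Third, if $\log N\le c_1d$, the same lower bound holds for every inner approximation with a semidefinite lift of size $N$.

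The closest earlier bounds are as follows. On the unit simplex, Bomze and de Klerk [4] proved relative error $1/r$ for the grid with denominator $r$. Errors of order $1/r^2$, with constants depending on the instance, are known for grids on the simplex [11] and the box [9]. On a general convex body, the optimal polynomial meshes of Dai and Prymak [8], composed with Chebyshev polynomials, give the rate $N^{-2/d}$ with a constant depending on $d$. Barvinok [2] and Naszódi, Nazarov and Ryabogin [19] control the dependence on the dimension in the corresponding problem for linear functions. Bernasconi et al. [3] construct quasi-polynomial covers of polytopes for a given family of polynomials, with the error measured by the range over an enclosing $\ell_1$-ball.

Thus the exponent $2/d$ and the grid on the simplex are not new. To our knowledge, the new points are the factor $m/n$ for arbitrary constraints, the matching bounds for all $n$, $m$ and $N$, and their extension to lifts. The factor $m/n$ corresponds to a saving of about $(n/m)^{d/2}$ in the number of generators. For $m=1$, the function (1) has the order of the squared entropy numbers of the embedding of $\ell_1^n$ in $\ell_2^n$, computed by Schütt [22].

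Section 1.1 fixes the notation, and Section 2 recalls Burer's reformulation. Section 3 treats general inner approximations and states the main theorem. Section 4 contains the constructions. Section 5 contains the lower bounds and their implications for standard and box-constrained quadratic programs. Section 6 closes the paper.

### 1.1 Notation

We write $[n]:=\{1,\dots,n\}$. The support of a vector $x$ is $\operatorname{supp}x$, and $\mathbf 1_T$ is the indicator vector of a set $T$. The norm $\|\cdot\|$ is Euclidean. Logarithms are natural unless a base is shown, and $e$ is Euler's number. For $x\in\mathbb R^n$, let $Y(x):=[1;x][1;x]^T$. For a polynomial $g$ of degree at most two, $\hat g$ is the linear function on symmetric matrices with $\hat g(Y(x))=g(x)$ for all $x$. We use the estimate $\sum_{i\le j}\binom ti\le(et/j)^j$, valid for real $0<j\le t$.

## 2 Burer's Reformulation and the Faces of the Feasible Region

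Consider
$$\text{(BQP)}\qquad \nu^*:=\min\{f(x):=x^TQx+2c^Tx\ :\ x\in F\},$$
where
$$L:=\{x\in\mathbb R^n_+:Ax=b\},\qquad F:=\{x\in L:x_j\in\{0,1\},\ j\in B\},$$
and $B\subseteq[n]$. We make the following assumptions throughout.

- The matrix $A\in\mathbb R^{m\times n}$ has rank $m$, and $1\le m<n$.
- The set $F$ is nonempty and $L$ is bounded.
- Burer's key assumption holds: $x_j\le1$ for all $x\in L$ and $j\in B$.

Under the key assumption, $L$ is bounded if and only if $F$ is. We put
$$q(u):=u^TQu,\qquad R:=\max_{x\in F}f(x)-\nu^*.$$

Let $a_1^T,\dots,a_m^T$ be the rows of $A$. The reformulation (CP) minimizes $\hat f$ over
$$\mathcal F:=\left\{Y=\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\in\mathcal{CP}^{n+1}:\ Ax=b,\ \ a_i^TXa_i=b_i^2\ (i\in[m]),\ \ X_{jj}=x_j\ (j\in B)\right\}.$$
We denote the blocks of $Y$ by $x(Y)$ and $X(Y)$. Since $L$ is bounded, Burer's theorem [6] states that
$$\mathcal F=\operatorname{conv}\{Y(x):x\in F\}.\tag{2}$$

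For $T\subseteq[n]$, let $L_T:=\{x\in L:\operatorname{supp}x\subseteq T\}$. These sets are the faces of $L$. A point $x\in L$ lies in the relative interior of $G_x:=L_{\operatorname{supp}x}$.

**Lemma 2.1**

(i) *If $x\in F$, then $G_x\subseteq F$.*

(ii) *Let $g$ be a quadratic function with homogeneous quadratic part $q_g$. If $x$ minimizes $g$ over $G_x$, then $g(y)=g(x)+q_g(y-x)$ for all $y\in G_x$.*

(iii) *If $P\subseteq F$ is convex, then $|q(u)|\le4R$ for all $u\in P-P$.*

*Proof.* For $j\in B$, the point $x$ minimizes or maximizes the $j$th coordinate over $L$. As $x$ is relatively interior to $G_x$, this coordinate is constant on $G_x$, which proves (i). In (ii), the gradient of $g$ at $x$ is orthogonal to $G_x-G_x$. Part (iii) follows from the identity
$$q(y-z)=2\left(f(y)+f(z)-2f\left(\tfrac{y+z}2\right)\right).\qquad\square$$

## 3 General Inner Approximations

An *inner approximation* is a closed convex cone $\mathcal I\subseteq\mathcal{CP}^{n+1}$. Its value is
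$$\nu(\mathcal I):=\min\{\hat f(Y):Y\in\mathcal F\cap\mathcal I\},$$
with $\nu(\mathcal I)=+\infty$ if the intersection is empty.

If $\mathcal I$ is generated by finitely many matrices, then, by [24, Proposition 3.2], $\nu(\mathcal I)$ is the minimum of $\hat f$ over those positive multiples of the generators that lie in $\mathcal F$. In particular, for a finite set $S\subseteq\mathbb R^n_+$, the cone $\mathcal I(S):=\operatorname{cone}\{Y(s):s\in S\}$ satisfies
$$\nu(\mathcal I(S))=\min\{f(s):s\in S\cap F\}.\tag{3}$$

Lemma 2.1(ii) suggests measuring distances within faces. For $Y\in\mathcal F$ and $u\in F$, let
$$\Sigma(Y,u):=X(Y)-x(Y)u^T-u\,x(Y)^T+uu^T,$$
which is positive semidefinite, and define
$$\rho(\mathcal I)^2:=\sup_{u\in F}\ \inf\{\operatorname{tr}\Sigma(Y,u):\ Y\in\mathcal F\cap\mathcal I,\ x(Y)\in G_u\}.$$
For $\mathcal I=\mathcal I(S)$, the number $\rho(\mathcal I)$ is the supremum over $u\in F$ of the distance from $u$ to $S\cap G_u$.

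**Proposition 3.1** *If $\rho(\mathcal I)<\infty$, then*
$$\nu(\mathcal I)-\nu^*\le\max\{\lambda_{\max}(Q),0\}\,\rho(\mathcal I)^2.$$
*For every inner approximation $\mathcal I$, when $Q$ is the identity matrix, the supremum of $\nu(\mathcal I)-\nu^*$ over $c$ equals $\rho(\mathcal I)^2$.*

*Proof.* Let $u$ be optimal for (BQP), and let $Y\in\mathcal F\cap\mathcal I$ satisfy $x(Y)\in G_u$. By (2), $Y$ is a convex combination of matrices $Y(y)$ with $y\in F$. All these points $y$ lie in the face $G_u$. Lemma 2.1 gives
$$\hat f(Y)-\nu^*=\langle Q,\Sigma(Y,u)\rangle\le\lambda_{\max}(Q)\operatorname{tr}\Sigma(Y,u),$$
and the first assertion follows.

For the second, fix $u\in F$ and, up to an additive constant, take $f(x)=\|x-u\|^2+\lambda\sum_{j\notin\operatorname{supp}u}x_j$ with $\lambda\ge0$. Then $\nu^*=0$. By compactness, as $\lambda\to\infty$, the value $\nu(\mathcal I)$ tends to the infimum associated with $u$ in the definition of $\rho(\mathcal I)^2$. $\square$

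### 3.1 Error Bound

We now seek a bound that involves no problem data. The *relative error* $\varepsilon(F,\mathcal I)$ is the least $\varepsilon\ge0$ such that
$$\nu(\mathcal I)-\nu^*\le\varepsilon R\qquad\text{for all }Q\text{ and }c.$$
It is at most $1$ if $\mathcal F\cap\mathcal I\ne\emptyset$, and it is $+\infty$ otherwise.

We say that $\mathcal I$ has a *semidefinite lift of size $N$* if it is a linear image of the intersection of a linear subspace with the cone of positive semidefinite matrices of order $N$. This includes cones with $N$ generators and projections of polyhedral cones with $N$ facets.

Let $\mu:=\min\{m,d\}$, and write $d=d_1+\dots+d_\mu$ with each $d_i\in\{\lfloor d/\mu\rfloor,\lceil d/\mu\rceil\}$. Let $F_{n,m}$ be the product of the unit simplices in $\mathbb R^{d_1+1},\dots,\mathbb R^{d_\mu+1}$, together with $m-\mu$ further variables, each fixed to $1$ by an equation. This region has $n$ variables, $m$ independent equality constraints and no binary variables.

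**Theorem 3.1** *There are absolute constants $C_0,c_0,c_1>0$ such that the following hold for all $1\le m<n$ and $N\ge2$.*

(i) *For every region $F$ satisfying the assumptions of Section 2, there is a set $S\subseteq F$ with $|S|\le N$ and*
$$\varepsilon(F,\mathcal I(S))\le C_0\,\varphi(n,m,N).$$

(ii) *Every inner approximation $\mathcal I$ generated by at most $N$ matrices, of arbitrary ranks, satisfies*
$$\varepsilon(F_{n,m},\mathcal I)\ge c_0\,\varphi(n,m,N).$$

(iii) *If $\log N\le c_1d$, then the inequality in (ii) holds for every inner approximation with a semidefinite lift of size $N$.*

## 4 Inner Approximations Generated by Nonnegative Rank One Matrices

We prove Theorem 3.1(i) by three constructions. By (3), points of $S$ outside $F$ can always be discarded.

### 4.1 Averages of Vertices

Order the vertices of $L$ in any fixed way. If $L_T\neq\emptyset$, let $v(T)$ be the first vertex that lies in $L_T$. Call a sequence $(u^1,\dots,u^r)$ of vertices *greedy* if
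$$u^i=v\big(\operatorname{supp}(u^i+\dots+u^r)\big),\qquad i=1,\dots,r.$$
Let $S_r$ be the set of averages of greedy sequences of length $r$.

The decomposition in the next proof is the bottom-vertex triangulation [7], and the sampling step is the one used for the simplex in [10]. The point is the bound on $|S_r|$, which does not involve the number of vertices.

**Proposition 4.1** *For every integer $r\ge1$,*
$$|S_r|\le\binom{n+mr}{mr},\qquad\varepsilon(F,\mathcal I(S_r))\le\frac1r.$$

*Proof.* Assign to a greedy sequence the vector $\chi:=\sum_i\mathbf 1_{\operatorname{supp}u^i}$. A vertex has at most $m$ nonzero entries, so $\chi$ is a nonnegative integer vector with coordinate sum at most $mr$. It determines $u^1=v(\operatorname{supp}\chi)$. Subtracting $\mathbf 1_{\operatorname{supp}u^1}$ and repeating, we recover the whole sequence. This proves the bound on $|S_r|$.

Let $x^1=x^*$ be optimal for (BQP). Given $x^i$, put $w^i:=v(\operatorname{supp}x^i)$, and stop if $x^i=w^i$. Otherwise, let $x^{i+1}:=x^i+\lambda(x^i-w^i)$, with $\lambda$ as large as possible subject to $x^{i+1}\ge0$. Here $\lambda$ is positive because $\operatorname{supp}w^i\subseteq\operatorname{supp}x^i$, and finite because $L$ is bounded. The support strictly decreases, so the process stops. It expresses $x^*$ as a convex combination of vertices $w^1,\dots,w^p\in G_{x^*}$.

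If $i_1\le\dots\le i_r$, then $(w^{i_1},\dots,w^{i_r})$ is greedy. Indeed, the set $T:=\operatorname{supp}(w^{i_l}+\dots+w^{i_r})$ satisfies
$$\operatorname{supp}w^{i_l}\subseteq T\subseteq\operatorname{supp}x^{i_l},$$
and therefore $v(T)=w^{i_l}$.

Let $w$ be a random element of $\{w^1,\dots,w^p\}$ with mean $x^*$, and let $s$ be the average of $r$ independent copies of $w$. Sorting the copies shows that $s\in S_r$. Moreover, $s$ and $w$ lie in $G_{x^*}\subseteq F$. Hence
$$\mathbb E f(s)-\nu^*=\frac1r\,\mathbb E\,q(w-x^*)=\frac1r\big(\mathbb Ef(w)-\nu^*\big)\le\frac Rr.\qquad\square$$

### 4.2 Few Equality Constraints

For large $N$, we write each feasible point as an average of about $n/m$ sparse feasible points and round these separately. The splitting must be describable with $O(n)$ bits. We obtain it by iterating the following result, as in the necklace splitting problem [1].

**Hobby–Rice theorem** [13]. *If $h:[0,t]\to\mathbb R^m$ is integrable, then there are $0=\tau_0\le\tau_1\le\dots\le\tau_{m+1}=t$ such that $\sum_{l=0}^m(-1)^l\int_{\tau_l}^{\tau_{l+1}}h=0$.*

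**Lemma 4.1** *Let $r$ be a power of two with $mr\le n$. There is a family $\mathcal T_r$ of at most $(8e)^n$ tuples $(T_1,\dots,T_r)$ of subsets of $[n]$ with the following properties.*

(i) *Every tuple satisfies $\sum_i|T_i|\le n+m(r-1)$.*

(ii) *For every $x\in L$, there are a tuple in $\mathcal T_r$ and points $y^i\in L_{T_i}$ such that $x=(y^1+\dots+y^r)/r$.*

*Proof.* We first describe one halving. Let $T=\{j_1<\dots<j_t\}$ be nonempty. Given integers $1=p_0\le p_1\le\dots\le p_{m+1}=t$, let $T^+$ be the union of the sets $\{j_p:p_l\le p\le p_{l+1}\}$ over even $l\in\{0,\dots,m\}$. Let $T^-$ be the corresponding union over odd $l$. Call $(T^+,T^-)$ a *split* of $T$. There are at most $\binom{t+m}m$ splits. In each of them, both sets are nonempty and
$$|T^+|+|T^-|\le\sum_{l=0}^m(p_{l+1}-p_l+1)=t+m.\tag{4}$$

Let $x\in L_T$. Apply the Hobby–Rice theorem to the function that equals $x_{j_p}A_{j_p}$ on $(p-1,p)$, where $A_j$ is the $j$th column of $A$. Let $\sigma:=(-1)^l$ on $(\tau_l,\tau_{l+1})$, and define vectors $y^\pm$ supported on $T$ by
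$$y^\pm_{j_p}:=x_{j_p}\left(1\pm\int_{p-1}^p\sigma\right).$$
Then $y^\pm\ge0$, $Ay^\pm=b$ and $x=(y^++y^-)/2$.

Put $p_l:=\max\{1,\lceil\tau_l\rceil\}$. If $y^+_{j_p}>0$, then $(p-1,p)$ meets $(\tau_l,\tau_{l+1})$ for some even $l$, so $p_l\le p\le p_{l+1}$. Thus $y^+\in L_{T^+}$, and likewise $y^-\in L_{T^-}$.

Let $\mathcal T_1$ consist of the single tuple $([n])$. Obtain $\mathcal T_{2\kappa}$ from $\mathcal T_\kappa$ by splitting every member of every tuple in all possible ways. Properties (i) and (ii) follow by induction from (4) and the halving step.

If $2\kappa\le r$, then a tuple in $\mathcal T_\kappa$ has at most
$$\prod_{i=1}^\kappa\binom{|T_i|+m}m\le\binom{n+2m\kappa}{m\kappa}\le\left(\frac{2en}{m\kappa}\right)^{m\kappa}$$
successors. For $\kappa=r2^{-j}$ we have $m\kappa\le n2^{-j}$, and the function $a\log(2en/a)$ increases on $(0,2n]$. Therefore
$$\log|\mathcal T_r|\le n\sum_{j\ge1}2^{-j}\log(2e\cdot2^j)=n\log(8e).\qquad\square$$

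**Proposition 4.2** *For every $\theta\in(0,1]$, there is a set $S\subseteq L$ such that*
$$|S|\le87^n\left(\frac3\theta\right)^d,\qquad\varepsilon(F,\mathcal I(S))\le8\,\theta^2\,\frac mn.$$

*Proof.* For each nonempty face $H$ of $L$, choose a maximal set $S_H\subseteq H$ whose pairwise distances exceed $\theta$ in the norm with unit ball $H-H$. Comparing volumes gives $|S_H|\le(3/\theta)^{\dim H}$. By maximality, every $z\in H$ has a point $s\in S_H$ with $s-z\in\theta(H-H)$.

Let $r$ be the largest power of two with $mr\le n$. Let $S$ consist of all points $(s^1+\dots+s^r)/r$ with $s^i\in S_{H_i}$, where
$$(T_1,\dots,T_r)\in\mathcal T_r,\qquad H_i\text{ is a nonempty face of }L_{T_i},\qquad\sum_i\dim H_i\le d.$$
For each tuple, Lemma 4.1(i) leaves at most $2^{\sum_i|T_i|}\le4^n$ choices of the faces. Thus $|S|\le(32e)^n(3/\theta)^d$, and $32e<87$.

Let $x^*$ be optimal for (BQP). By Lemma 4.1(ii), the polytope
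$$\Big\{(y^1,\dots,y^r)\in L_{T_1}\times\dots\times L_{T_r}:\ \sum_iy^i=rx^*\Big\}$$
is nonempty for some tuple in $\mathcal T_r$. Choose a vertex $(y^1,\dots,y^r)$ of this polytope, and put $G_i:=G_{y^i}$. Since $0\le y^i\le rx^*$, we have $G_i\subseteq G_{x^*}\subseteq F$.

The linear spaces parallel to $G_1,\dots,G_r$ are independent. Otherwise there would be directions $h^i$ parallel to $G_i$, not all zero, with $\sum_ih^i=0$. The chosen vertex could then be moved in both directions along $(h^1,\dots,h^r)$. All these spaces lie in $\ker A$, so
$$\sum_i\dim G_i\le d.\tag{5}$$

We now round the points $y^i$ one at a time. Having chosen $s^1,\dots,s^{i-1}$, consider
$$g_i(y):=f\big((s^1+\dots+s^{i-1}+y+y^{i+1}+\dots+y^r)/r\big),$$
whose homogeneous quadratic part is $q/r^2$. Let $z$ minimize $g_i$ over $G_i$, put $H_i:=G_z\subseteq G_i$, and choose $s^i\in S_{H_i}$ with $s^i-z\in\theta(H_i-H_i)$. By Lemma 2.1(ii) and (iii),
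$$g_i(s^i)=g_i(z)+\frac{q(s^i-z)}{r^2}\le g_i(y^i)+\frac{4\theta^2R}{r^2}.$$

After $r$ steps, we obtain $s:=(s^1+\dots+s^r)/r$ with $f(s)\le\nu^*+4\theta^2R/r$. This point lies in $G_{x^*}\subseteq F$, and it lies in $S$ by (5). Finally, $r>n/(2m)$. $\square$

### 4.3 Many Equality Constraints

If $d$ is much smaller than $n$, the factor $87^n$ is too large. In this case we discretize points together with their normal vectors. This idea goes back to [5] and also underlies [19]. We combine it with Minty's parametrization of monotone sets [18] and the following result.

**Milman's theorem** [17], [21, Chapter 7]. *There is an absolute constant $\beta\ge1$ with the following property. Every origin-symmetric convex body in $\mathbb R^h$ has an invertible linear image $K$ such that each of $K$ and its polar $K^\circ$ is covered by $\beta^h$ translates of the Euclidean unit ball $U$. Moreover, $U$ is covered by $\beta^h$ translates of $K$, and also by $\beta^h$ translates of $K^\circ$.*

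**Proposition 4.3** *For every $\theta\in(0,1]$, there is a set $S\subseteq F$ such that*
$$|S|\le\left(\frac{10\beta^4}\theta\right)^d,\qquad\varepsilon(F,\mathcal I(S))\le144\,\theta^2.$$

*Proof.* On the affine hull of $L$, the coordinates indexed by $B$ are determined by at most $d$ of them. Hence $F$ is a union of at most $2^d$ polytopes, one for each binary pattern. It suffices to find $(5\beta^4/\theta)^h$ suitable points in each such polytope $P$, where $h:=\dim P\le d$. The case $h=0$ is trivial.

Identify the affine hull of $P$ with $\mathbb R^h$ so that $0\in P$ and $K:=P-P$ is as in Milman's theorem. Then $P\subseteq K$. Define
$$\Gamma:=\{(x,\xi)\in P\times K^\circ:\ \xi^T(y-x)\le0\text{ for all }y\in P\}.$$
Any two elements of $\Gamma$ satisfy $(\xi-\xi')^T(x-x')\ge0$, and so
$$\|x-x'\|^2+\|\xi-\xi'\|^2\le\|(x+\xi)-(x'+\xi')\|^2.\tag{6}$$

The sums $x+\xi$ lie in $K+K^\circ$. This set is covered by $\beta^{2h}$ balls of radius $2$, and hence by $\beta^{2h}(5/\theta)^h$ balls of radius $\theta$. By (6), the elements of $\Gamma$ whose sums lie in one such ball are contained in a translate of $2\theta(U\times U)$. That translate is covered by $\beta^{2h}$ translates of $2\theta(K\times K^\circ)$.

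Thus $\Gamma$ is covered by at most $(5\beta^4/\theta)^h$ translates of $2\theta(K\times K^\circ)$. From each translate that meets $\Gamma$, choose one element $(s,\eta)\in\Gamma$ and put $s$ in $S$.

Suppose that $P$ contains an optimal solution $x$ of (BQP). We may assume that $R>0$. By optimality and Lemma 2.1(iii), every $y\in P$ satisfies
$$0\le\nabla f(x)^T(y-x)=f(y)-f(x)-q(y-x)\le5R.$$
Therefore $(x,\xi)\in\Gamma$ for $\xi:=-\nabla f(x)/(5R)$. Some chosen pair $(s,\eta)$ satisfies $x-s\in4\theta K$ and $\xi-\eta\in4\theta K^\circ$. Since $\eta^T(x-s)\le0$,
$$f(s)-f(x)\le5R\,(\xi-\eta)^T(x-s)+q(s-x)\le80\,\theta^2R+64\,\theta^2R.\qquad\square$$

### 4.4 Proof of Theorem 3.1(i)

Put $k:=\log N$. A single feasible point always has relative error at most $1$.

*Case 1: $m\le n/2$ and $k\le d$.* Let $\Lambda:=\log(ed/k)\ge1$ and $r:=\lfloor k/(4m\Lambda)\rfloor$. If $r=0$, then $\varphi>1/4$ and one point suffices. Otherwise, $n+mr\le3d$. Since $a\log(3ed/a)$ increases on $(0,3d]$, Proposition 4.1 gives
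$$\log|S_r|\le mr\log\frac{3ed}{mr}\le\frac k{4\Lambda}\,(\Lambda+\log12+\log\Lambda)\le k.$$
The relative error is at most $1/r\le\min\{1,8m\Lambda/k\}\le8\varphi$.

*Case 2: $m\le n/2$ and $k>d$.* Let $\theta:=3\cdot87^2N^{-1/d}$. If $\theta\le1$, then, since $n\le2d$, Proposition 4.2 gives at most $N$ points with relative error at most $8\theta^2m/n$. If $\theta>1$, the argument of Case 1 with $d$ in place of $k$ gives at most $e^d\le N$ points. Their relative error is at most $8m/d\le16\theta^2m/n$. Both bounds are $O(\varphi)$.

*Case 3: $m>n/2$.* If $k\le d$, then $\varphi=1$. Otherwise $\varphi\ge N^{-2/d}/2$. Let $\theta:=10\beta^4N^{-1/d}$. Use Proposition 4.3 if $\theta\le1$, and a single point if $\theta>1$. In either case the relative error is at most $144\theta^2=O(\varphi)$. $\square$

## 5 Lower Bounds

In this section $F=F_{n,m}$. Each simplex factor has at least
$$n_0:=\lfloor d/\mu\rfloor+1$$
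coordinates, where $n_0\ge2$ and $n_0>d/\mu$.

Call a pair $(r,\ell)$ of positive integers *admissible* if $r2^\ell\le n_0$. For such a pair, select $r$ disjoint blocks of $2^\ell$ coordinates in each simplex. This gives $t:=\mu r$ blocks in total. Denote the coordinates of block $a\in[t]$ by $x_{a\sigma}$, where $\sigma\in\{0,1\}^\ell$.

For a word $\omega=(\omega_1,\dots,\omega_t)$ with letters in $\{0,1\}^\ell$, let $x^\omega\in F$ have $x_{a\omega_a}=1/r$ for every $a$, with all other simplex coordinates equal to zero.

**Lemma 5.1** *Let $\gamma\ge1$ and $0<k:=\log N\le d/(16e\gamma^2)$. There is an admissible pair $(r,\ell)$ with*
$$t\ell\ge\gamma k,\qquad\frac1r\ge\frac{\varphi(n,m,N)}{8\gamma}.$$

*Proof.* We have $\Lambda:=\log(ed/k)\ge2\log(4e\gamma)$. Put $\tau:=4\gamma k/\Lambda\le d/4$ and $r:=\lceil\tau/\mu\rceil$. Either $r=1$, or $r<2\tau/\mu<n_0/2$. In both cases $n_0/r\ge2$, so $\ell:=\lfloor\log_2(n_0/r)\rfloor$ gives an admissible pair. Moreover,
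$$\frac1r\ge\min\left\{1,\frac{\mu\Lambda}{8\gamma k}\right\}\ge\frac\varphi{8\gamma}.$$
The last inequality follows from (1) if $\mu=m$, and from $d\Lambda/k\ge1\ge\varphi$ if $\mu=d$.

Next, $t\ge\tau$ and $\ell\ge\max\{1,\frac12\log(d/t)\}$. The function $a\log(d/a)$ increases on $(0,d/e]$ and has maximum $d/e$. Treating $t\le d/e$ and $t>d/e$ separately, we get $t\ell\ge\frac12\tau\log(d/\tau)$. Since $\log(d/\tau)\ge\Lambda-\log(4e\gamma)\ge\Lambda/2$, this yields $t\ell\ge\gamma k$. $\square$

### 5.1 Polyhedral Inner Approximations

**Proposition 5.1** *Let $\mathcal I$ have at most $N$ generators, and let $\varepsilon:=\varepsilon(F_{n,m},\mathcal I)$.*

(i) *We have $\varepsilon\ge\dfrac{\mu}{16\pi e\,d}\,N^{-2/d}$.*

(ii) *If $(r,\ell)$ is admissible and $N<2^{t\ell/2}$, then $\varepsilon\ge1/(64r)$.*

*Proof.* We may assume that $\varepsilon$ is finite. For $u\in F$, take $f(x)=\|x-u\|^2$, so that $\nu^*=0$ and $R\le2\mu$. By (2) and convexity, $\hat f(Y)\ge\|x(Y)-u\|^2$ on $\mathcal F$. The value $\nu(\mathcal I)$ is attained at one of at most $N$ normalized generators, and these do not depend on $u$. Hence $F$ is covered by $N$ balls of squared radius $2\mu\varepsilon$.

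For (i), delete the fixed variables and one coordinate of each simplex. The image of $F$ in $\mathbb R^d$ has volume $\prod_i1/d_i!\ge(\mu/(2d))^d$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Thus
$$N\left(\frac{4\pi e\mu\varepsilon}d\right)^{d/2}\ge\left(\frac\mu{2d}\right)^d,$$
which is (i).

For (ii), suppose that $\varepsilon<1/(64r)$. Two points in the same ball then have squared distance less than $t/(8r^2)$. The squared distance between $x^\omega$ and $x^{\omega'}$ is $2/r^2$ times the number of positions in which the words differ. So the words associated with one ball differ pairwise in fewer than $t/16$ positions. Their number is at most
$$(16e\cdot2^\ell)^{t/16}\le2^{t\ell/2}.$$
There are $2^{t\ell}$ words, so $N\ge2^{t\ell/2}$. $\square$

*Proof of Theorem 3.1(ii).* If $\log N\le d/(144e)$, combine Lemma 5.1, for $\gamma=3$, with Proposition 5.1(ii). If $\log N>d/(144e)$, then (1) gives $\varphi=O((\mu/d)N^{-2/d})$, because $\mu/d=\min\{1,m/d\}\ge m/n$. Proposition 5.1(i) then applies. $\square$

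### 5.2 Semidefinite Inner Approximations

We use the following result of Pelleriti and Pokutta [20, Main Theorem 2], with guarantees $1/8$ and $1/4$. It builds on [14, 16].

**Pelleriti–Pokutta theorem.** *There are positive integers $\Delta,s_0$ and a constant $\alpha_0>0$ with the following property. For every $s\ge s_0$, there are $M:=\Delta s$ three-element sets $E_1,\dots,E_M\subseteq[3s]$, with each index in exactly $\Delta$ of them, such that the following holds.*

*For $y\in\{0,1\}^{3s}$ and $z\in\{0,1\}^M$, let $\operatorname{val}_z(y)$ be the number of $i$ with $\sum_{j\in E_i}y_j\not\equiv z_i\pmod2$. Let $\mathcal P$ be defined by linear equations and a linear matrix inequality of order $N'$. Suppose that there are points $p^y\in\mathcal P$ and affine functions $\Phi_z$ such that*

(a) *$\Phi_z(p^y)=\operatorname{val}_z(y)$ for all $y$ and $z$;*

(b) *$\Phi_z\ge M/8$ on $\mathcal P$ whenever $\min_y\operatorname{val}_z(y)\ge M/4$.*

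*Then $N'\ge e^{\alpha_0M}$.*

We group the Boolean variables into blocks, a standard device in subexponential reductions, and turn an inner approximation into such a set $\mathcal P$.

**Proposition 5.2** *There are absolute constants $\alpha>0$, $c_2\in(0,1/4]$ and a positive integer $t_0$ with the following property. Let $(r,\ell)$ be admissible with $t\ell\ge t_0$. If $\mathcal I$ has a semidefinite lift of size $N$ and $\varepsilon(F_{n,m},\mathcal I)\le c_2/r$, then $N\ge e^{\alpha t\ell}$.*

*Proof.* Let $s:=\lfloor t\ell/(3+2\Delta)\rfloor$, which is at least $s_0$ if $t_0$ is large. Take the sets $E_i$ from the theorem above. With $J:=3s+2M$, we have
$$J\le t\ell\le10M,\qquad J\le5M.$$

*Step 1: a quadratic encoding.* Consider $\zeta=(y,y',y'')\in\{0,1\}^J$, where $y',y''\in\{0,1\}^M$. Let $h$ be the multilinear polynomial that agrees on $\{0,1\}^J$ with
$$\sum_{i=1}^M\Big(\sum_{j\in E_i}y_j-y_i'-2y_i''\Big)^2,$$
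and put
$$g_z(\zeta):=\sum_{i=1}^M\big(z_i+(1-2z_i)y_i'\big)+h(\zeta).$$

On $\{0,1\}^J$ we have $g_z(\zeta)\ge\operatorname{val}_z(y)$. Indeed, either the $i$th square is at least $1$, or $y_i'$ is the parity of $\sum_{j\in E_i}y_j$. Equality holds when each $y_i'$ and $y_i''$ are the two binary digits of this sum. Denote that extension of $y$ by $\zeta(y)$; it does not depend on $z$. By multilinearity,
$$g_z\ge\min_y\operatorname{val}_z(y)\qquad\text{on }[0,1]^J.\tag{7}$$

The polynomial $h$ has no constant term. In both $h$ and $g_z$, the absolute values of the coefficients of the monomials containing any given variable sum to at most $D:=36\Delta+1$.

*Step 2: objective functions on $F$.* Assign distinct pairs $(a(j),l(j))\in[t]\times[\ell]$ to the indices $j\in[J]$. Define the linear functions
$$W_a(x):=r\sum_\sigma x_{a\sigma},\qquad u_j(x):=r\sum_\sigma\sigma_{l(j)}\,x_{a(j)\sigma}.$$
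On $F$ we have $0\le u_j\le W_{a(j)}\le r$ and $\sum_aW_a\le t$. For every $y$, there is a word $\omega(y)$ such that $u(x^{\omega(y)})=\zeta(y)$, and all $W_a$ equal $1$ at this point.

Let $\lambda:=20D^2+D$ and
$$f_z(x):=g_z(u(x))+\lambda\ell\sum_a(W_a(x)-1)^2.$$
Then
$$f_z(x^{\omega(y)})=\operatorname{val}_z(y).\tag{8}$$

For $x\in F$, put $\bar u_j:=\min\{u_j,1\}$ and $\delta_j:=u_j-\bar u_j$. Then $0\le\delta_j\le|W_{a(j)}-1|$, so $\sum_j\delta_j^2\le\ell\sum_a(W_a-1)^2$. Expanding $g_z$ at $\bar u$ and using $D\delta_j\le1/80+20D^2\delta_j^2$, we obtain
$$g_z(u)\ge g_z(\bar u)-D\sum_j(\delta_j+\delta_j^2)\ge g_z(\bar u)-\frac M{16}-\lambda\sum_j\delta_j^2.$$
Together with (7), this shows that
$$f_z\ge\frac{3M}{16}\quad\text{on }F\qquad\text{whenever }\min_y\operatorname{val}_z(y)\ge\frac M4.\tag{9}$$

Let $u_i'$ be the component of $u$ that corresponds to $y_i'$. Then
$$f_z=\sum_i\big(z_i+(1-2z_i)u_i'\big)+H,\qquad H:=h(u)+\lambda\ell\sum_a(W_a-1)^2,$$
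where $H$ does not depend on $z$. On $F$ we have
$$\sum_ju_j\le\ell t,\qquad\sum_ju_j^2\le\ell tr,\qquad\sum_a(W_a-1)^2\le2tr,\qquad h(u)\le D\sum_j(u_j+u_j^2).$$
Consequently, with $C_1:=20(D+\lambda)$,
$$u_i'\ge0,\qquad\sum_iu_i'\le10M,\qquad H\le C_1Mr\qquad\text{on }F.\tag{10}$$
By (2), the inequalities (9) and (10) also hold on $\mathcal F$ for the corresponding linear functions.

*Step 3: the formulation.* Put $c_2:=1/(16(11+C_1))$, $\varepsilon:=c_2/r$ and $\mathcal K:=\mathcal F\cap\mathcal I$. On $\mathcal F$, every linear function is an objective function of (CP) plus a constant. The hypothesis on the relative error therefore gives
$$\min_{\mathcal K}\psi-\varepsilon\max_{\mathcal F}\psi\le(1-\varepsilon)\min_{\mathcal F}\psi$$
for every linear function $\psi$. The sets involved are compact and convex, so separation yields
$$(1-\varepsilon)\mathcal F\subseteq\mathcal K-\varepsilon\mathcal F.\tag{11}$$

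Let $\mathcal P$ consist of the triples $(Z,v,\eta)$ that satisfy the following conditions:

- the matrix $Z$ lies in the lift of $\mathcal I$, and its image $Y$ satisfies the linear equations of (CP), so that $Y\in\mathcal K$;
- $v\in\mathbb R^M_+$ and $\sum_iv_i\le10M$;
- $\eta\le C_1Mr$.

This set is defined by linear equations and a linear matrix inequality of order $N+M+2$. Define
$$\Phi_z(Z,v,\eta):=\frac1{1-\varepsilon}\left(\hat f_z(Y)-\varepsilon\Big(\sum_i\big(z_i+(1-2z_i)v_i\big)+\eta\Big)\right).$$

For each $y$, use (11) to write $(1-\varepsilon)Y(x^{\omega(y)})=Y-\varepsilon Y'$ with $Y\in\mathcal K$ and $Y'\in\mathcal F$. Let $p^y$ consist of a preimage $Z$ of $Y$ in the lift, the numbers $v_i:=\hat u_i'(Y')$, and $\eta:=\hat H(Y')$. Then $p^y\in\mathcal P$ by (10), and (a) follows from (8).

If $\min_y\operatorname{val}_z(y)\ge M/4$, then (9) shows that, on $\mathcal P$,
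$$(1-\varepsilon)\Phi_z\ge\frac{3M}{16}-\varepsilon(11M+C_1Mr)\ge\frac M8.$$
This gives (b). Hence $N+M+2\ge e^{\alpha_0M}$. If $t_0$ is large, it follows that $N\ge e^{\alpha_0M/2}\ge e^{\alpha_0t\ell/20}$. $\square$

*Proof of Theorem 3.1(iii).* Fix $\gamma\ge1$ with $\alpha\gamma>1$ and $\gamma\log2\ge t_0$, and let $c_1:=1/(16e\gamma^2)$. The pair given by Lemma 5.1 satisfies $t\ell\ge t_0$ and $N<e^{\alpha t\ell}$. By Proposition 5.2, the relative error exceeds $c_2/r\ge c_2\varphi/(8\gamma)$. $\square$

### 5.3 Implications of the Error Bounds

The next result expresses the size in terms of the accuracy.

**Corollary 5.1** *Let $m/n\le\varepsilon\le c_2/t_0$. Every region satisfying the assumptions of Section 2 has an inner approximation with relative error at most $\varepsilon$ and with*
$$\exp\left(O\left(\frac m\varepsilon\log\frac{2\varepsilon n}m\right)\right)$$
*rank one generators. On $F_{n,m}$, every semidefinite lift of an inner approximation with relative error at most $\varepsilon$ has size*
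$$\exp\left(\Omega\left(\frac m\varepsilon\log\frac{2\varepsilon n}m\right)\right).$$

*Proof.* For the upper bound, use Proposition 4.1 with $r=\lceil1/\varepsilon\rceil$. For the lower bound, note that $\mu=m$ and $d\ge n/2$. Take $r=\lfloor c_2/\varepsilon\rfloor\ge t_0$. Then $n_0/r\ge2\varepsilon n/m\ge2$, and Proposition 5.2 applies with $\ell=\lfloor\log_2(n_0/r)\rfloor$. $\square$

#### 5.3.1 Standard Quadratic Programs

The region $F_{n,1}$ is the unit simplex. Here $S_r$ is the regular grid with denominator $r$, and the error bound of Proposition 4.1 is that of [4]. By Corollary 5.1, for $1/n\le\varepsilon\le c_2/t_0$, this grid has optimal size up to a fixed power among all semidefinite representable inner approximations. For $\log N>n-1$, the best relative error with $N$ generators is of order $n^{-1}N^{-2/(n-1)}$.

#### 5.3.2 Box-Constrained Quadratic Programs

The region $F_{2d,d}$ is the box $[0,1]^d$ with slack variables. The best relative error with $N\ge2$ generators is of order $N^{-2/d}$, with absolute constants. For $N=(\kappa+1)^d$, this is of order $\kappa^{-2}$, whereas the bound in [24, Section 4.2.2] is proportional to $\kappa^{-1}$. Every inner approximation with a semidefinite lift of size $N$, where $2\le N\le e^{c_1d}$, has relative error at least $c_0$.

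## 6 Concluding Remarks

For bounded mixed binary quadratic programs, the best worst-case relative error of a polyhedral inner approximation is determined, up to absolute constants, by the numbers of variables, equality constraints and generators. Up to size $e^{c_1d}$, generators of higher rank and semidefinite lifts do not improve its order. Only the statements about semidefinite lifts depend on the preprint [20].

Optimality here refers to the worst region with given $n$ and $m$, and a particular region may admit a smaller error. Propositions 4.2 and 4.3 are existence results, and we have not optimized their constants. We make no claim about unbounded regions or about the optimal error of semidefinite lifts larger than $e^{c_1d}$.
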